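\documentclass[11pt]{article}

\usepackage{amsmath, amssymb}
\usepackage[margin = 1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rcap}{r_{\rm cap}}
\newcommand{\LL}{\log_2\log(1/\eta)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newenvironment{proof}{\textit{Proof:}}{\hfill $\blacksquare$\medskip}

\title{A Data-Rate Theorem for Pursuit-Evasion and\\ Regular Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\textit{We ask how many bits a remote sensor must send, in reply to requests timed by the pursuer, for the pursuer to guarantee the value of a differential game up to an error $\eta$ in the worst case. We consider nonlinear control-affine games of fixed duration whose value and Hamiltonian terms are twice continuously differentiable near the optimal trajectory. Apart from a borderline case, the answer is $m\LL+O(1)$, where the integer $m$ counts successive conjugate points along that trajectory. For the planar simple-motion game with $n$ requests and the final distance as pay-off, we find two regimes. If $n$ is too small to match continuous sensing, approaching the $n$-request value takes $2n\log_2(1/\eta)+O(1)$ bits. Otherwise, except for a discrete set of durations, it takes $n^*\LL+O(1)$ bits, where $n^*$ is the number of requests needed to match continuous sensing.}
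\end{abstract}

\textit{\textbf{keywords -}}
Pursuit-evasion, intermittent sensing, data-rate theorem, conjugate points.

\section{Introduction}

The classical solution of a pursuit-evasion game \cite{isaacs} is a pair of feedback laws, and each law reads the exact state at every instant. A pursuer that depends on a remote sensor receives only finitely many messages of finite length. It is therefore natural to ask how much information is needed to secure the value of the game.

Earlier work measures this information by the number of observations. Pursuit with observations at discrete times goes back at least to \cite{jac, melikyan}, and a self-triggered scheme was given in \cite{aleem}. For simple motion, Maity \cite{maity} found an explicit number $n^*$ of requests with which the pursuer does as well as with continuous sensing, and studied the loss incurred with fewer. Evasion between two requests is analyzed in \cite{evasion}. Linear-quadratic games with costly observations are treated in \cite{huang, maityLQ}, and \cite{maityLQ} relates the communication times to escape times of a Riccati equation. In \cite{maity, maityLQ}, the two works closest to ours, every message is an exact real vector.

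Networked control has a second measure of information, the number of bits. Its data-rate theorems \cite{tatikonda, nair} express the number of bits per unit time needed to \textit{stabilize} a linear system through its unstable eigenvalues. To our knowledge, no corresponding law is known for attaining the \textit{value} of a differential game, even for simple motion.

This paper proves such a law. All guarantees are worst-case, and $\eta$ denotes the loss that the pursuer accepts. The contributions are the following.
(i) For nonlinear control-affine games that are regular along the optimal trajectory (Assumptions~\ref{as:data} and~\ref{as:regular}), the least total number of bits is $m\LL+O(1)$, where $m$ is a count of conjugate points. In a borderline case we obtain only upper and lower bounds with different coefficients (Theorem~\ref{thm:main}).
(ii) In every such game, a bounded number of exact observations secures the value with no loss, and at least $m$ are necessary. Thus the finiteness found in \cite{maity, maityLQ} needs neither simple motion nor a linear-quadratic structure.
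(iii) For the simple-motion game with the final distance as pay-off, we determine the number of bits up to an additive constant for every request budget and all but a discrete set of durations (Theorem~\ref{thm:simple}). Here $m$ turns out to be the number $n^*$ of \cite{maity}.

Several of our tools have known sources. Logarithmic quantizers are due to Elia and Mitter \cite{elia}, and quantizers with an adjustable scale to Brockett and Liberzon \cite{brockett}. Bounding a data rate by counting control functions is the idea behind invariance entropy \cite{colonius}. The link between conjugate points and $L^2$ gains is standard in $H^\infty$ control \cite{basar}. The main new step is the lower bound: the evader can hide one independent order of magnitude in each of $m$ time intervals, and a nearly optimal pursuer has to reproduce all of them in its control.

Sec.~\ref{sec:prelim} recalls the simple-motion game and gives an explicit coding scheme for it. Sec.~\ref{sec:formulation} states the general problem, and Sec.~\ref{sec:analysis} contains the main theorem. Sec.~\ref{sec:degradation} returns to simple motion, and Sec.~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

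\section{Existing and Preliminary Results} \label{sec:prelim}

Let $x_p,x_e\in\R^2$ be the locations of the pursuer and the evader, with velocities $u$ and $v$. The relative position $x=x_e-x_p$ obeys
\begin{align}\label{eq:simple}
\dot x=v-u,\qquad |u|\le 1,\quad |v|\le\nu,\quad 0<\nu<1 .
\end{align}
The initial locations are known, and $\rho_0=|x(0)|>0$. The game is played until a fixed time $t_f>0$, and the pursuer minimizes $|x(t_f)|$. Termination by capture is considered in Sec.~\ref{sec:degradation}. We write
\[
R(t)=\rho_0-(1-\nu)t,\qquad \rho_f=R(t_f).
\]
With continuous sensing the value is $\max\{\rho_f,0\}$. With $n$ exact reports of the evader's location, the pursuer of \cite[Theorem~1]{maity} guarantees the final distance
\begin{align}\label{eq:Vn}
V_n=\begin{cases}
\dfrac{(1-\nu)\nu^{n+1}}{1-\nu^{n+1}}\,t_f, & \text{if }\rho_f\le\nu^{n+1}\rho_0,\\[2mm]
\rho_f, & \text{if }\rho_f>\nu^{n+1}\rho_0 .
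\end{cases}
\end{align}
When $\rho_f>0$, the second case holds exactly when $n\ge n^*$, where
\begin{align}\label{eq:nstar}
n^*=\Big\lfloor \frac{\log(\rho_f/\rho_0)}{\log\nu}\Big\rfloor .
\end{align}

Rounding each report to a grid of mesh comparable to $\eta$ takes about $2\log_2(1/\eta)$ bits per report. In the second case of \eqref{eq:Vn} one can do exponentially better. An evader that turns the line of sight by an angle $\varphi$ gives up a distance of order $\varphi^2$, and this pays for a fixed \textit{relative} error in the report of $\varphi$.

\begin{proposition}\label{prop:log}
Let $\rho_f>\nu^{n+1}\rho_0$. For all small $\eta>0$, the pursuer can guarantee $|x(t_f)|\le\rho_f+\eta$ with $n$ requests at fixed times, each answered with $\LL+O(1)$ bits. The constants are locally uniform in $t_f$. \hfill$\triangle$
\end{proposition}

\begin{proof}
Put $\lambda=(\rho_f/\rho_0)^{1/(n+1)}\in(\nu,1)$ and $R_k=\lambda^k\rho_0$. Define $t_k$ by $R(t_k)=R_k$, so that $t_0=0$ and $t_{n+1}=t_f$. For $0\le k\le n$ let
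\[
h_k=t_{k+1}-t_k,\qquad g_k=R_k-h_k=\tfrac{\lambda-\nu}{1-\nu}R_k>0 .
\]
Then $R_{k+1}=g_k+\nu h_k$. Let $\sigma=g_n/2$ and $\eta<\sigma$. The pursuer uses a constant velocity $u_k$ on $[t_k,t_{k+1}]$. It starts with $u_0=x(0)/\rho_0$, and the sensor selects $u_k$ for $k\ge1$. Write $x_k=x(t_k)$, $y_k=x_k-h_ku_k$ and $S_k=R_k+\eta-|x_k|$. Then
\[
S_{k+1}=(g_k+\eta-|y_k|)+\Delta_k,\qquad \Delta_k=|y_k|+\nu h_k-|x_{k+1}|\ge0 .
\]
We choose $u_k$ inductively so that
\begin{align}\label{eq:goal}
g_k+\eta-|y_k|\ge\tfrac12\min\{S_k,\sigma\}.
\end{align}
Since $S_0=\eta$, this gives $S_k\ge2^{-k}\eta$, and $S_{n+1}>0$ is the required guarantee. Call step $k\le n$ \textit{tight} if $S_k<2^{-k}\sigma$. Step $0$ is tight, and by \eqref{eq:goal} the predecessor of a tight step is tight.

Suppose that step $k$ is not tight. The velocity $x_k/\max\{|x_k|,h_k\}$ makes the left side of \eqref{eq:goal} equal to $\min\{S_k,g_k+\eta\}\ge\min\{S_k,\sigma\}\ge2^{-n}\sigma$. Hence the nearest point of a fixed $(2^{-n-1}\sigma/\rho_0)$-net of the unit disc satisfies \eqref{eq:goal}.

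Suppose that step $k$ is tight. Then $|x_k|-h_k\ge\sigma$ and $|x_k|\le2\rho_0$. If $u_k$ is a unit vector at an angle $\theta_k$ to $x_k$, then $|y_k|^2\le(|x_k|-h_k)^2+|x_k|h_k\theta_k^2$, and so $|y_k|\le|x_k|-h_k+\rho_0^2\theta_k^2/\sigma$. Thus \eqref{eq:goal} follows from
\begin{align}\label{eq:angle}
\theta_k^2\le c_0S_k,\qquad c_0=\sigma/(2\rho_0^2).
\end{align}
This holds for $k=0$. Assume it for $k$, and let step $k+1$ be tight. The component of $y_k$ along $u_k$ is at least $\sigma/2$, and the other component is at most $2\rho_0|\theta_k|$ in size. So the angle between $u_k$ and $y_k$ is at most $4\rho_0|\theta_k|/\sigma$, where $\theta_k^2\le2c_0S_{k+1}$. Let $\psi$ be the angle between $y_k$ and $x_{k+1}$. Both vectors have length at least $\sigma$, and $|x_{k+1}-y_k|\le\nu h_k$. The law of cosines gives
\[
2\sigma^2(1-\cos\psi)\le\nu^2h_k^2-(\nu h_k-\Delta_k)^2\le2\rho_0S_{k+1}.
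\]
Therefore the signed angle $\varphi$ from $u_k$ to $x_{k+1}$ satisfies $\varphi^2\le C_0S_{k+1}$, with $C_0$ depending only on $\rho_0$ and $\sigma$.

Let $\kappa=\min\{1/2,\sqrt{c_0/C_0}\}$, and let $J=O(\log(1/\eta))$ be the least integer with $\pi(1-\kappa)^J\le\sqrt{c_02^{-n}\eta}$. The sensor rounds $\varphi$ toward zero on the grid $\{0\}\cup\{\pm\pi(1-\kappa)^j:0\le j\le J\}$, and the pursuer turns by the rounded angle. The error is at most $\max\{\kappa|\varphi|,\sqrt{c_02^{-n}\eta}\}\le\sqrt{c_0S_{k+1}}$, which is \eqref{eq:angle} for $k+1$. Every reply names a point of the net or of the grid, so it has $O(\log(1/\eta))$ possible values.
\end{proof}

It is not clear from this construction whether more requests, adaptive request times or a better informed sensor could save further bits. We answer this question for a general class of games.

\section{Problem Formulation} \label{sec:formulation}

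Consider the game on $[0,t_f]$ with dynamics
\begin{align}\label{eq:dynamics}
\dot x=f(t,x)+P(t,x)u+E(t,x)v,\qquad x(0)=x_0\in\R^d .
\end{align}
The pursuer chooses a measurable control $u(t)\in U$ and minimizes $g(x(t_f))$. The evader chooses $v(t)\in V$ and maximizes it.

\begin{assumption}\label{as:data}
The sets $U$ and $V$ are compact and convex. The maps $f,P,E$ are $C^1$, bounded, and have bounded first derivatives. The function $g$ is Lipschitz.
\end{assumption}

Let $W(t,x)=\inf_\alpha\sup_v g(x(t_f))$ be the value with full information from $(t,x)$, where $\alpha$ ranges over the nonanticipative maps $v(\cdot)\mapsto u(\cdot)$. Put $W_0=W(0,x_0)$. Let $h_U(q)=\max_{u\in U}q\cdot u$ and $h_V(q)=\max_{v\in V}q\cdot v$. We use the following result of \cite{evans}: $W$ is Lipschitz and is a viscosity solution of Isaacs' equation.\footnote{The pay-off is bounded in \cite{evans}. Since the velocities are bounded, truncating $g$ at a high level leaves $W$ unchanged on any given bounded set.} In particular, wherever $W$ is $C^1$,
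\begin{align}\label{eq:isaacs}
\partial_tW+\nabla W\cdot f-h_U(q_p)+h_V(q_e)=0,\qquad q_p=-P^{\mathsf T}\nabla W,\quad q_e=E^{\mathsf T}\nabla W .
\end{align}

\begin{assumption}[Regularity]\label{as:regular}
There is a trajectory $\bar x$ on $[0,t_f]$, starting at $x_0$, with the following properties.
\begin{itemize}
\item[(A1)] $W$ is $C^2$ near the graph of $\bar x$.
\item[(A2)] For every $t$, $h_U$ is $C^2$ near $q_p(t,\bar x(t))$ and $h_V$ is $C^2$ near $q_e(t,\bar x(t))$.
\item[(A3)] $\bar x$ is generated by the optimal feedbacks $u^*=\nabla h_U(q_p)$ and $v^*=\nabla h_V(q_e)$.
\end{itemize}
\end{assumption}

In the language of \cite{isaacs}, the optimal trajectory meets no singular surface. Elsewhere, $W$ may have arbitrary singularities, and the evader is free to go there. We write $\bar u(t)=u^*(t,\bar x(t))$.

A \textit{protocol} works as follows. The pursuer knows $x_0$ and makes requests at times $t_1\le t_2\le\cdots$. The reply at $t_k$ is a nonempty binary word, which may be any function of the whole trajectory up to $t_k$. The replies received so far determine whether there is another request, its time, the length of its reply, and the pursuer's control until then. The protocol \textit{uses $b$ bits} if the total length of the replies is at most $b$ in every play. It \textit{guarantees} $w$ if $g(x(t_f))\le w$ for every control of the evader. Our object of study is
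\[
b(\eta)=\min\{b:\ \text{some protocol uses $b$ bits and guarantees } W_0+\eta\}.
\]
We also consider \textit{exact} protocols, in which the number of requests is bounded and each reply is the current state.

\begin{remark}\label{rem:count}
Since the pursuer times the requests, timing carries no information. The complete sequences of replies form a prefix-free set. Hence a protocol with $b$ bits has at most $2^b$ such sequences, and it produces at most $2^b$ different control functions $u(\cdot)$. \hfill$\triangle$
\end{remark}

\section{Analysis of the Game} \label{sec:analysis}

Fix a tube $\T=\{(t,x):|x-\bar x(t)|\le r_0\}$ so thin that $W$ is $C^2$ near $\T$, and $h_U,h_V$ are $C^2$ near $q_p(\T),q_e(\T)$. The letters $c,C$ denote positive constants that do not depend on $\eta$ or on the protocol, and $\|\cdot\|$ is the $L^2$ norm in time. On $\T$ define the rates at which the players lose by not playing optimally,
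\[
\ell_p(t,x,u)=h_U(q_p)-q_p\cdot u\ge0,\qquad \ell_e(t,x,v)=h_V(q_e)-q_e\cdot v\ge0 .
\]
By \eqref{eq:isaacs}, every trajectory in $\T$ satisfies
\begin{align}\label{eq:balance}
\frac{d}{dt}W(t,x(t))=\ell_p-\ell_e .
\end{align}
If $\nabla^2h_V\preceq M$ on the segment from $q_e$ to $q_e+y$, then $(q_e+y)\cdot v\le h_V(q_e+y)$ and Taylor's formula give
\begin{align}\label{eq:dual}
\ell_e\ge y\cdot(v-v^*)-\tfrac12y^{\mathsf T}My .
\end{align}
Taking for $y$ a small fixed multiple of $v-v^*$, and arguing in the same way for $U$, we obtain
\begin{align}\label{eq:growth}
\ell_e\ge c|v-v^*|^2,\qquad \ell_p\ge c|u-u^*|^2\qquad\text{on }\T .
\end{align}

Now suppose that the pursuer receives no news and keeps playing $\bar u$. A deviation costs the evader $\int\ell_e$. It also moves the state, so that $\bar u$ is no longer optimal and the pursuer loses $\int\ell_p$. To compare the two losses, define along $\bar x$ the continuous matrices
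\begin{gather*}
H_p=\nabla^2h_U(q_p),\qquad H_e=\nabla^2h_V(q_e),\\
A=\partial_x\big(f+P\bar u(t)+Ev^*\big),\qquad D=EH_e^{1/2},\qquad K=H_p^{1/2}\,\partial_xq_p .
\end{gather*}
For an interval $I=[s,t]\subseteq[0,t_f]$, define a linear operator $G_I$ by
\begin{align}\label{eq:linear}
G_I\omega=K\zeta,\qquad \dot\zeta=A\zeta+D\omega,\quad\zeta(s)=0 .
\end{align}
The \textit{gain} $\gamma(I)$ is its norm from $L^2(I)$ to $L^2(I)$. The kernel of $G_I$ is the restriction to $I\times I$ of one bounded kernel. Hence $\gamma$ is monotone under inclusion, continuous in the endpoints, and at most $C(t-s)$. The first time $t$ at which $\gamma([s,t])=1$ is the \textit{conjugate point} of $s$. We define
\begin{align*}
m&=\text{the largest number of non-overlapping intervals in $[0,t_f]$ with }\gamma>1,\\
\bar m&=\text{the largest number of non-overlapping intervals in $[0,t_f]$ with }\gamma\ge1 .
\end{align*}
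Thus $\bar m$ is the number of successive conjugate points, starting from time $0$. The game is \textit{critical} if $m<\bar m$. This is a borderline case: the count of intervals with $\gamma\ge\kappa$ has only finitely many jumps in $\kappa\ge1/2$, and the game is critical only if one of them is at $\kappa=1$.

The first lemma shows that \eqref{eq:linear} describes the nonlinear game whenever the evader's total loss is small, even if its control is far from $v^*$ at some times.

\begin{lemma}\label{lem:variation}
There is a constant $C$ such that for every $\theta\in(0,1)$ the following holds for some $\varepsilon>0$. On an interval $I=[s,t]$, let $z$ be generated by the feedbacks $u^*,v^*$, and put $\hat u=u^*(\cdot,z)$. Let $x$ be a trajectory in $\T$ with controls $u,v$. Put
\[
w=v-v^*(\cdot,x),\qquad \Delta=|x(s)-z(s)|+\|u-\hat u\|,\qquad \beta=\Big(2\int_I\ell_e\Big)^{1/2}.
\]
If $|z(s)-\bar x(s)|$, $\Delta$ and $\beta$ are at most $\varepsilon$, then:
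\begin{itemize}
\item[(i)] $\sup_I|x-z|\le C(\Delta+\beta)$;
\item[(ii)] some $\omega$ satisfies $\|\omega\|\le\beta$ and $\|w-H_e^{1/2}\omega\|_{L^1}\le\theta\beta$;
\item[(iii)] every $\omega\in L^2(I)$ satisfies
\[
\Big|\Big(2\int_I\ell_p(\cdot,x,\hat u)\Big)^{1/2}-\|G_I\omega\|\Big|\le C\big(\Delta+\theta\beta+\|w-H_e^{1/2}\omega\|_{L^1}\big).
\]
\end{itemize}
\hfill$\triangle$
\end{lemma}

\begin{proof}
See Appendix~\ref{AP:variation}.
\end{proof}

After any history, the remainder of a protocol is a nonanticipative strategy. So a protocol that guarantees $W_0+\eta$ satisfies, in every play and at every time,
\begin{align}\label{eq:safe}
W(t,x(t))\le W_0+\eta .
\end{align}
The next lemma says that such a pursuer must answer a deviation of size $\delta$ with a correction of size comparable to $\delta$. A smaller correction loses because the gain exceeds $1$. A larger one costs more than the evader has given up.

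\begin{lemma}\label{lem:response}
Let $I_1,\dots,I_m$ be non-overlapping intervals, in increasing order, with $\gamma(I_j)>1$. There are continuous functions $\phi_j$ on $I_j$ and positive constants $\delta_{\max},c_*,C_*$ and $\Lambda>\max\{2,C_*/c_*\}$ with the following property.

Let $\eta\ge0$. Take a protocol, possibly exact, for which \eqref{eq:safe} holds up to the end of $I_m$ for as long as the play has remained in $\T$. Let $1\le i\le m$, $\delta_0=\sqrt\eta$, and $\Lambda\delta_{j-1}\le\delta_j\le\delta_{\max}$ for $1\le j\le i$. Until the end of $I_i$, let the evader play
\begin{align}\label{eq:evader}
v=\nabla h_V\big(q_e(t,x)+\delta_j\phi_j(t)\big)\ \text{ on } I_j,\qquad v=v^*(t,x)\ \text{ at other times}.
\end{align}
Then the play remains in $\T$, and $c_*\delta_i\le\|u-\bar u\|_{L^2(I_i)}\le C_*\delta_i$. \hfill$\triangle$
\end{lemma}

\begin{proof}
See Appendix~\ref{AP:response}.
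\end{proof}

Once the evader has lost a fixed amount, the pursuer can afford a crude protocol. The following fact is of a classical kind, compare \cite{krasovskii}, and needs no regularity.

\begin{lemma}\label{lem:crude}
Under Assumption~\ref{as:data}, let $s<t_f$ and $\sigma>0$. There is a protocol on $[s,t_f]$ with a bounded number of bits that guarantees $W(s,x(s))+\sigma$ from every reachable state $x(s)$, which the pursuer need not know. The sensor measures the state only at the request times. \hfill$\triangle$
\end{lemma}

\begin{proof}
See Appendix~\ref{AP:crude}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:regular}, there is a constant $C$, depending on the game, such that for all small $\eta>0$
\[
m\,\LL-C\ \le\ b(\eta)\ \le\ \bar m\,\LL+C .
\]
In particular, $b(\eta)=m\LL+O(1)$ if the game is not critical. The upper bound is attained with a number of requests that is bounded independently of $\eta$, by a sensor that measures the state only at the request times.

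Moreover, some exact protocol guarantees $W_0$ itself, and no exact protocol with fewer than $m$ requests does. \hfill$\triangle$
\end{theorem}

\begin{proof}
See Appendix~\ref{AP:main}.
\end{proof}

\begin{remark}
The lower bound allows the sensor to watch the whole trajectory and the pursuer to spread its bits over any number of adaptively timed requests. In a non-critical game these freedoms save only $O(1)$ bits. \hfill$\triangle$
\end{remark}

\section{Performance degradation due to limited communication} \label{sec:degradation}

Theorem~\ref{thm:main} can be read as a law for the degradation. In a regular non-critical game with $m\ge1$, the least loss that can be guaranteed with $b$ bits is $\exp(-\Theta(2^{b/m}))$ as $b\to\infty$. It is positive for every $b$ and decays doubly exponentially. We now compute $m$ for simple motion.

\begin{lemma}\label{lem:gain}
If $\rho_f>0$, the game \eqref{eq:simple} is regular. The gain $\gamma([s,t])$ is less than, equal to or greater than $1$ according as $R(t)$ is greater than, equal to or less than $\nu R(s)$. Consequently $\bar m=n^*$. Also $m=n^*$, unless $\rho_f/\rho_0$ is an integer power of $\nu$, in which case $m=n^*-1$. \hfill$\triangle$
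\end{lemma}

\begin{proof}
The value is $W(t,x)=\max\{|x|-(1-\nu)(t_f-t),0\}$ and $\bar x(t)=R(t)x(0)/\rho_0$, so Assumption~\ref{as:regular} holds. Let $\Pi$ be the orthogonal projection onto the line perpendicular to $x(0)$. Then $A=\nu\Pi/R$, $D=\sqrt\nu\,\Pi$ and $K=\Pi/R$. So \eqref{eq:linear} reduces to the scalar system $\dot\zeta=\nu\zeta/R+\sqrt\nu\,\omega$ with output $\zeta/R$. Integrating by parts and using $\dot R=-(1-\nu)$, we get
\[
\|\omega\|^2-\|G_I\omega\|^2=\int_s^t\Big[\frac1\nu\Big(\dot\zeta-\frac{\nu\zeta}{R}\Big)^2-\frac{\zeta^2}{R^2}\Big]
=\frac{\|\dot\zeta\|^2}{\nu}-\frac{\zeta(t)^2}{R(t)}\ge\Big(\frac1\nu-\frac{t-s}{R(t)}\Big)\|\dot\zeta\|^2,
\]
with equality for linear $\zeta$. The norms $\|\dot\zeta\|$ and $\|\omega\|$ are equivalent, and the last coefficient has the sign of $R(t)-\nu R(s)$. This proves the claim about $\gamma$. Hence $k\ge1$ non-overlapping intervals with $\gamma>1$ exist exactly when $\rho_f<\nu^k\rho_0$, and with $\gamma\ge1$ exactly when $\rho_f\le\nu^k\rho_0$.
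\end{proof}

The equation $R(t)=\nu R(s)$ is equivalent to $t-s=R(s)$. The conjugate point is thus the moment at which the pursuer arrives at the last reported location, which is when the strategy of \cite[Proposition~1]{maity} makes its next request.

Let $b_n(\eta)$ be the least number of bits with which a protocol that makes at most $n$ requests can guarantee $|x(t_f)|\le V_n+\eta$.

\begin{theorem}\label{thm:simple}
Consider the game \eqref{eq:simple}, played until $t_f$ with pay-off $|x(t_f)|$. Fix $n,\nu,\rho_0,t_f$ and let $\eta\to0$.
\begin{itemize}
\item[(a)] If $\rho_f\le\nu^{n+1}\rho_0$, then $b_n(\eta)=2n\log_2(1/\eta)+O(1)$.
\item[(b)] If $\rho_f>\nu^{n+1}\rho_0$ and $\rho_f/\rho_0$ is not an integer power of $\nu$, then $b_n(\eta)=n^*\LL+O(1)$.
\end{itemize}
\hfill$\triangle$
\end{theorem}

\begin{proof}
In (b) we have $n\ge n^*$ and $V_n=\rho_f=W_0$. The upper bound is Proposition~\ref{prop:log} with $n^*$ requests. The lower bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:gain}. Part (a) is proved in Appendix~\ref{AP:few}.
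\end{proof}

For $n^*\ge2$ in a non-critical game, the $n^*$-th request therefore has two effects. It closes the gap to continuous sensing, and it lowers the cost in bits from order $\log(1/\eta)$ to order $\log\log(1/\eta)$. The same law governs the capture time.

\begin{corollary}\label{cor:capture}
In \eqref{eq:simple}, let capture occur when $|x|\le\rcap$, where $0<\rcap<\rho_0$ and $\rcap/\rho_0$ is not an integer power of $\nu$. Let $T^*=(\rho_0-\rcap)/(1-\nu)$. As $\eta\to0$, the least number of bits that guarantees capture by time $T^*+\eta$ is
\[
\Big\lfloor\frac{\log(\rcap/\rho_0)}{\log\nu}\Big\rfloor\LL+O(1).
\]
\hfill$\triangle$
\end{corollary}

\begin{proof}
For the upper bound, apply Proposition~\ref{prop:log} with $t_f=T^*+\eta$ and tolerance $(1-\nu)\eta$. For the lower bound, take $t_f=T^*$, so that $W_0=\rcap$. By continuity of $\gamma$ we may let $I_m$ end before $T^*$. Take $\T$ so thin that $|x|>\rcap$ in $\T$ until the end of $I_m$. If $W(t,x(t))>\rcap+(1-\nu)\eta$ at such a time, in a play that has remained in $\T$, then fleeing straight along $x(t)$ avoids capture until after $T^*+\eta$. So the hypothesis of Lemma~\ref{lem:response} holds with tolerance $(1-\nu)\eta$. The count in Appendix~\ref{AP:main} uses nothing else about the guarantee, and Lemma~\ref{lem:gain} gives the value of $m$.
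\end{proof}

\begin{remark}
Neither restriction in Theorem~\ref{thm:main} can simply be dropped. If $\rho_f=\nu\rho_0$, the game is critical with $\bar m=1$, yet no bits are needed. If $\rho_f\le0$, the game is not regular and $W_0=0$. Appendix~\ref{AP:few} shows that $n$ requests cannot guarantee less than $V_n\ge(1-\nu)\nu^{n+1}t_f$, so in this case $b(\eta)\ge c\log(1/\eta)$. \hfill$\triangle$
\end{remark}

\section{Conclusions} \label{sec:conclusions}

For regular non-critical control-affine games, we determined up to an additive constant the number of bits needed to guarantee the value within $\eta$. Each conjugate point along the optimal trajectory costs $\LL$ bits. For simple motion, the conjugate points are the request times of \cite{maity}, and below that request budget uniform rounding is optimal up to an additive constant. Three questions remain open: the coefficient in critical games, the cost of optimal trajectories that meet a singular surface, and the cost when a randomized pursuer only has to secure the value in expectation.

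\appendix

\section{Proof of Lemma~\ref{lem:variation}} \label{AP:variation}

Here $o(1)$ denotes a quantity that tends to $0$ with $\varepsilon$, uniformly in all other data. By Gronwall's inequality $|z-\bar x|\le C\varepsilon$, so $z$ stays in $\T$. Put $F(t,y)=f(t,y)+P(t,y)\hat u(t)+E(t,y)v^*(t,y)$. The difference $\xi=x-z$ satisfies
\begin{align}\label{eq:xi}
\dot\xi=F(t,x)-F(t,z)+P(t,x)(u-\hat u)+E(t,x)w .
\end{align}

\textbf{Part (i).} By \eqref{eq:growth}, $\|w\|\le C\beta$. Since $F$ is Lipschitz in $y$ on $\T$, Gronwall's inequality gives (i). In particular, $x$ is within $C\varepsilon$ of $\bar x$.

\textbf{Part (ii).} Let $a=\theta/(2\sqrt{t_f})$ and $M(t)=H_e(t)+a^2\,\mathrm{Id}$. By uniform continuity of $\nabla^2h_V$, there is $r>0$, depending on $\theta$, such that for small $\varepsilon$ inequality \eqref{eq:dual} holds with this $M$ for all $|y|\le r$.

At times when $|w|\le a^2r$, take $y=M^{-1}w$ and $\omega=M^{-1/2}w$. Then \eqref{eq:dual} gives $|\omega|^2\le2\ell_e$, and
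\[
|w-H_e^{1/2}\omega|=|(M^{1/2}-H_e^{1/2})\omega|\le a|\omega| .
\]
At the other times take $\omega=0$. There $|w|\le|w|^2/(a^2r)\le C_\theta\,\ell_e$ by \eqref{eq:growth}, with $C_\theta$ depending on $\theta$. Therefore $\|\omega\|\le\beta$, and $\|w-H_e^{1/2}\omega\|_{L^1}\le\theta\beta/2+C_\theta\beta^2\le\theta\beta$ for small $\varepsilon$.

\textbf{Part (iii).} Both $x$ and $z$ are within $C\varepsilon$ of $\bar x$, and $\hat u$ is within $C\varepsilon$ of $\bar u$. So \eqref{eq:xi} can be written as $\dot\xi=A\xi+D\omega+e$, where
\[
|e|\le o(1)|\xi|+C|u-\hat u|+C\varepsilon|w|+C|w-H_e^{1/2}\omega| .
\]
Let $\zeta$ solve \eqref{eq:linear}. By (i) and Gronwall's inequality,
\begin{align}\label{eq:xizeta}
\sup_I|\xi-\zeta|\le C\Delta+o(1)\beta+C\|w-H_e^{1/2}\omega\|_{L^1}.
\end{align}
Let $q=q_p(t,x)$ and $\hat q=q_p(t,z)$. Since $\hat u=\nabla h_U(\hat q)$ and $h_U(\hat q)=\hat q\cdot\hat u$,
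\[
2\ell_p(t,x,\hat u)=2\big[h_U(q)-h_U(\hat q)-\nabla h_U(\hat q)\cdot(q-\hat q)\big]=|K\xi|^2+o(1)|\xi|^2 .
\]
Hence $(2\int_I\ell_p(\cdot,x,\hat u))^{1/2}$ differs from $\|K\xi\|$ by at most $o(1)(\Delta+\beta)$. Together with \eqref{eq:xizeta}, this proves (iii) for small $\varepsilon$.

\section{Proof of Lemma~\ref{lem:response}} \label{AP:response}

\textbf{Choice of $\phi_j$.} Multiplication by $H_e^{1/2}$ is a bounded self-adjoint operator on $L^2(I_j)$. The operator $G_{I_j}$ vanishes on its kernel, and the functions $H_e^{1/2}\phi$ with $\phi$ continuous are dense in the orthogonal complement of that kernel. So there are $\gamma_0>1$ and continuous $\phi_j$ such that $\omega_j=H_e^{1/2}\phi_j$ satisfies
\[
\|\omega_j\|=1,\qquad\|G_{I_j}\omega_j\|\ge\gamma_0 .
\]
For small $\delta_{\max}$, the feedback \eqref{eq:evader} takes values in $V$ and is Lipschitz in $x$ on $\T$. The pursuer's control is open-loop between finitely many requests, so the play is well defined while it stays in $\T$. The constants $C$ below do not depend on $\Lambda\ge2$, on $\theta$, or on $\delta_{\max}$ once it is small.

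\textbf{Upper bound.} Let $0\le j\le i$. Let $t$ be at most the start of $I_{j+1}$ if $j<i$, and at most the end of $I_i$ if $j=i$. Suppose that the play has remained in $\T$ until $t$. On $I_k$, writing $q=q_e(t,x)$ and $y=\delta_k\phi_k$, we have
\begin{align}\label{eq:bregman}
\ell_e=h_V(q)-h_V(q+y)+y\cdot\nabla h_V(q+y)\le C\delta_k^2,
\end{align}
and $\ell_e=0$ outside these intervals. By \eqref{eq:balance} and \eqref{eq:safe},
\begin{align}\label{eq:budget}
\int_0^t\ell_p\le\eta+\int_0^t\ell_e\le C\delta_j^2 .
\end{align}
By \eqref{eq:growth}, both controls are within $C\delta_j$ in $L^2(0,t)$ of the optimal feedbacks evaluated along $x$. Gronwall's inequality then gives
\begin{align}\label{eq:apriori}
\sup_{[0,t]}|x-\bar x|+\|u-\bar u\|_{L^2(0,t)}\le C_*\delta_j .
\end{align}
If $C_*\delta_{\max}<r_0$, the play cannot reach the boundary of $\T$. The case $j=i$ is the claimed upper bound.

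\textbf{Lower bound.} Put $X=\|u-\bar u\|_{L^2(I_i)}/\delta_i$, where we may assume $\delta_i>0$. Fix $\theta\in(0,1)$. If $\delta_{\max}$ is small in terms of $\theta$, then \eqref{eq:bregman}, \eqref{eq:apriori} and Taylor's formula give
\[
2\int_{I_i}\ell_e\le(1+\theta)\delta_i^2,\qquad \|v-v^*(\cdot,x)-\delta_iH_e^{1/2}\omega_i\|_{L^1(I_i)}\le\theta\delta_i .
\]
Apply Lemma~\ref{lem:variation}(iii) on $I_i$ with $z=\bar x$ and $\omega=\delta_i\omega_i$. By \eqref{eq:apriori}, its hypotheses hold for small $\delta_{\max}$, and $\Delta\le(C_*/\Lambda+X)\delta_i$. We obtain
\begin{align}\label{eq:below}
\Big(2\int_{I_i}\ell_p(\cdot,x,\bar u)\Big)^{1/2}\ge\big(\gamma_0-C(\theta+\Lambda^{-1}+X)\big)\delta_i .
\end{align}
On the other hand, $\bar u$ maximizes $q_p(t,\bar x)\cdot u$ over $U$. Hence
\[
\ell_p(t,x,\bar u)-\ell_p(t,x,u)=q_p(t,x)\cdot(u-\bar u)\le C|x-\bar x|\,|u-\bar u| .
\]
We integrate this over $I_i$ and use \eqref{eq:apriori} and the first inequality of \eqref{eq:budget}. Since $\eta$ and the evader's loss before $I_i$ add up to at most $C\delta_{i-1}^2$,
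\begin{align}\label{eq:above}
2\int_{I_i}\ell_p(\cdot,x,\bar u)\le\big(1+\theta+C\Lambda^{-2}+CX\big)\delta_i^2 .
\end{align}
Since $\gamma_0>1$, there is $c_*\in(0,1)$ such that \eqref{eq:below} and \eqref{eq:above} are incompatible when $\theta$, $\Lambda^{-1}$ and $X$ are all at most $c_*$. Take $\theta=c_*$, a corresponding $\delta_{\max}$, and $\Lambda>\max\{2,1/c_*,C_*/c_*\}$. Then $X\ge c_*$.

\section{Proof of Lemma~\ref{lem:crude}} \label{AP:crude}

Divide $[s,t_f]$ by points $\tau_k=s+kh$. At $\tau_k$ the sensor reports a point $y_k$ with $|y_k-x(\tau_k)|\le h^2$. The reachable set is bounded, so the number of bits is bounded in terms of $h$. The pursuer selects a nonanticipative strategy $\alpha$ that guarantees $W(s,y_0)+h$ from $(s,y_0)$. It uses a constant control $u_k$ on $[\tau_k,\tau_{k+1}]$, with $u_0\in U$ arbitrary.

At $\tau_{k+1}$, the pursuer picks $\hat v_k\in V$ to minimize
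\[
\big|y_{k+1}-y_k-h\,(f+Pu_k+E\hat v_k)(\tau_k,y_k)\big| .
\]
The minimum is $O(h^2)$, because the mean of the evader's true control over the step lies in $V$. Let $\hat v$ be the step function with values $\hat v_k$. The pursuer now knows $\alpha[\hat v]$ on $[\tau_k,\tau_{k+1}]$, and it takes the mean of this function as $u_{k+1}\in U$.

Let $x'$ and $x''$ be the trajectories from $(s,y_0)$ under $(u,\hat v)$ and $(\alpha[\hat v],\hat v)$. The points $y_k$ follow Euler's scheme for $x'$ with an error $O(h^2)$ per step, so $|x(t_f)-x'(t_f)|=O(h)$. The primitive of $u-\alpha[\hat v]$ is uniformly $O(h)$, by telescoping. Since $t\mapsto P(t,x''(t))$ is Lipschitz, integration by parts gives $\int_s^tP(\cdot,x'')(u-\alpha[\hat v])=O(h)$ for every $t$. Gronwall's inequality yields $|x'(t_f)-x''(t_f)|=O(h)$. As $g$ and $W$ are Lipschitz, $g(x(t_f))\le W(s,x(s))+O(h)$. It remains to take $h$ small.

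\section{Proof of Theorem~\ref{thm:main}} \label{AP:main}

\textbf{Lower bound on $b(\eta)$.} Use the notation of Lemma~\ref{lem:response}. The set of numbers $\delta_{\max}\Lambda^{-j}$, $j=0,1,\dots$, that are at least $\Lambda\sqrt\eta$ has $N\ge c\log(1/\eta)$ elements for small $\eta$. Every increasing sequence $\delta_1<\dots<\delta_m$ from this set defines a play through \eqref{eq:evader}, continued arbitrarily after $I_m$. Since $\Lambda>C_*/c_*$, the number $\|u-\bar u\|_{L^2(I_i)}$ determines $\delta_i$. So different sequences produce different controls of the pursuer. By Remark~\ref{rem:count}, $2^{b}\ge\binom Nm$, and hence $b\ge m\LL-C$.

\medskip
\textbf{Upper bound on $b(\eta)$.}

\textit{Step 1: a partition.} By continuity of $\gamma$ and compactness, there is $\kappa\in(0,1)$ such that no $\bar m+1$ non-overlapping intervals all have gain at least $\kappa$. Starting from $0$, make a cut whenever the gain of the current piece reaches $\kappa$. This gives $0=s_0<s_1<\dots<s_{k+1}=t_f$, with $k\le\bar m$ and gain at most $\kappa$ on every piece.

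\textit{Step 2: one piece.} Define the slack $S(t)=W_0+\eta-W(t,x(t))$. Suppose that at $s_i$ the pursuer has an estimate $z_i$ of the state. On the piece $[s_i,s_{i+1}]$ it plays $u=u^*(\cdot,z)$, where $z$ is generated by the optimal feedbacks from $z_i$. Fix $\kappa'\in(\kappa,1)$. Apply Lemma~\ref{lem:variation}(ii) and (iii) on $[s_i,t]$, with $\theta$ so small that $\kappa+2C\theta\le\kappa'$. The hypotheses of the lemma are checked in Step 4. With $\Delta=|x(s_i)-z_i|$ we get
\[
2\int_{s_i}^t\ell_p\le(\kappa'\beta+C\Delta)^2\le\kappa'\beta^2+\frac{C^2\Delta^2}{1-\kappa'} .
\]
By \eqref{eq:balance}, $S(t)\ge S(s_i)+c_1\beta^2-C_1\Delta^2$ for positive constants $c_1,C_1$. Therefore, if
\begin{align}\label{eq:accuracy}
C_1|x(s_i)-z_i|^2\le\tfrac12S(s_i),
\end{align}
then, using also Lemma~\ref{lem:variation}(i),
\begin{align}\label{eq:slack}
S(t)\ge\tfrac12S(s_i)+c_1\beta^2,\qquad |x(t)-z(t)|^2\le C_2S(t).
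\end{align}

\textit{Step 3: the protocol.} Let $\sigma>0$ be a small constant and $\eta<\sigma$. The slack is Lipschitz in time, uniformly over all plays. Fix a finite grid of times, containing all $s_i$, between neighbors of which $S$ changes by at most $\sigma$. At each grid time before $t_f$, the pursuer asks for one bit, which tells whether $S\ge\sigma$. If so, it switches to the protocol of Lemma~\ref{lem:crude}. The pay-off is then at most $W(t,x(t))+\sigma\le W_0+\eta$. These checks and the switch cost $O(1)$ bits.

Until a switch, the pursuer plays as in Step 2, starting with $z_0=x_0$. Consider a time $s_i$, $1\le i\le k$, at which no switch has occurred. By \eqref{eq:slack} on the earlier pieces, $2^{-i}\eta\le S(s_i)<\sigma$. The sensor sends $j=\lfloor\log_2S(s_i)\rfloor$, which takes $\LL+O(1)$ bits. By \eqref{eq:slack}, the state lies in the ball of radius $(C_22^{j+1})^{1/2}$ about the endpoint of the previous trajectory $z$, and the pursuer knows this ball. A further $O(1)$ bits specify a point $z_i$ within $(2^j/(2C_1))^{1/2}$ of the state. This restores \eqref{eq:accuracy}.

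If no switch ever occurs, then $S(t_f)\ge0$, that is, $g(x(t_f))\le W_0+\eta$. In all cases at most $\bar m\LL+O(1)$ bits and $O(1)$ requests are used, and the sensor needs the state only at the request times.

\textit{Step 4: the hypotheses of Lemma~\ref{lem:variation}.} The constants $\varepsilon,c_1,C_1,C_2$ do not depend on $\sigma$, and $S\le2\sigma$ until a switch. Assume inductively that $|x(s_i)-\bar x(s_i)|\le C\sqrt\sigma$. By \eqref{eq:accuracy} we have $\Delta\le C\sqrt\sigma$, and so $|z-\bar x|\le C\sqrt\sigma$ on the piece. For as long as $x$ stays in $\T$ and $\beta\le\varepsilon$, the lemma applies, and \eqref{eq:slack} gives $\beta\le C\sqrt\sigma$ and $|x-\bar x|\le C\sqrt\sigma$. For small $\sigma$ these bounds are strictly below $\varepsilon$ and $r_0$. By continuity they hold until the end of the piece or a switch. There are at most $\bar m+1$ pieces, so one choice of $\sigma$ serves for all of them.

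\medskip
\textbf{Exact protocols.} Run the same protocol with $\eta=0$ and exact replies, taking $z_i=x(s_i)$. Then \eqref{eq:accuracy} and \eqref{eq:slack} hold inductively, and $W_0$ is guaranteed with a bounded number of requests.

Conversely, suppose that an exact protocol guarantees $W_0$ with fewer than $m$ requests. Against the feedback $v^*$, inequality \eqref{eq:apriori} with $\eta=0$ and all $\delta_j=0$ shows that $u=\bar u$ up to the end of $I_m$. In this play some $I_i$ has no request in its interior. Let the evader use \eqref{eq:evader} with $\delta_j=0$ for $j<i$ and $\delta_i=\delta_{\max}$. The pursuer learns nothing new before the end of $I_i$, so it still plays $\bar u$ there. This contradicts Lemma~\ref{lem:response}.

\section{Proof of Theorem~\ref{thm:simple}(a)} \label{AP:few}

\textbf{Upper bound.} Let $h_0=\frac{1-\nu}{1-\nu^{n+1}}t_f$ and $h_k=\nu^kh_0$. Then $h_0\ge\rho_0$, $h_0+\dots+h_n=t_f$ and $h_{n+1}=V_n$. The requests are made at $t_k=h_0+\dots+h_{k-1}$, $1\le k\le n$. Each reply gives the evader's location within $\varepsilon=\eta/(2n+2)$, which takes $2\log_2(1/\eta)+O(1)$ bits. As in \cite{maity}, the pursuer heads for the reported point and waits if it arrives early.

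If $|x(t_k)|\le h_k+2k\varepsilon$, then at $t_{k+1}$ the pursuer is within $(2k+1)\varepsilon$ of the reported point, and so $|x(t_{k+1})|\le\nu h_k+(2k+2)\varepsilon$. By induction, $|x(t_f)|\le V_n+\eta$.

\textbf{Lower bound.} Take a protocol with at most $n$ requests that guarantees $V_n+\eta$, and consider any play. Put $t_0=0$, and put $t_k=t_f$ for $k=n+1$ and for unused requests. Let $\tau_k=t_f-t_k$ and $e_k=|x_e(t_k)-x_p(t_{k+1})|$.

The history up to $t_k$ determines $t_{k+1}$ and $x_p(t_{k+1})$. From $t_k$ on, the evader could have run straight away from this point. The final distance would then have been at least $e_k+\nu\tau_k-\tau_{k+1}$. Therefore
\[
d_k:=V_n+\eta-(\nu\tau_k-\tau_{k+1})\ge e_k\ge0,\qquad 0\le k\le n .
\]
By telescoping and \eqref{eq:Vn},
\[
\sum_{k=0}^n\nu^{n-k}(\nu\tau_k-\tau_{k+1})=\nu^{n+1}t_f=V_n\sum_{k=0}^n\nu^{n-k},
\qquad\text{so}\qquad
\sum_{k=0}^n\nu^{n-k}d_k=\eta\sum_{k=0}^n\nu^{n-k}.
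\]
In particular, no guarantee below $V_n$ is possible. Moreover, $e_k\le d_k\le C_3\eta$ in every play, with $C_3=\nu^{-n}/(1-\nu)$. For small $\eta$ we also get $t_{k+1}-t_k\ge\nu\tau_k-\tau_{k+1}\ge V_n/2$.

Choose a set of at least $c\eta^{-2}$ velocities in the disc of radius $\nu$, at mutual distances greater than $4C_3\eta/V_n$. For $k=0,\dots,n-1$, let the evader use a constant velocity from this set on $[t_k,t_{k+1}]$, and let it stand still afterwards. Suppose that two different sequences of velocities produce the same replies. Then the request times and the pursuer's path are the same in both plays. If the sequences first differ at index $k$, the two locations $x_e(t_{k+1})$ are more than $2C_3\eta$ apart. But both are within $C_3\eta$ of $x_p(t_{k+2})$, a contradiction. By Remark~\ref{rem:count}, $2^b\ge(c\eta^{-2})^n$, and hence $b\ge2n\log_2(1/\eta)-O(1)$.

\end{document}
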